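# Group Delay, Age and Tracking Error in the Low-Power Feedback Capacity of ARMA Gaussian Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—A feedback delay can be moved into the forward filter of a Gaussian channel. We ask whether, in return, the filter itself and the defects of the feedback link act as delays, and we answer this at low power. The noise is nonwhite ARMA, with a positive spectrum normalized to have minimum one. We determine $\kappa$ in the expansion $C(P)=P/2-\kappa P^2/2+o(P^2)$ in two settings. First, for every such noise, we find $\kappa$ for noiseless feedback with a fixed delay, or with a stationary, weakly mixing random age that has an exponential tail. If the spectrum is minimal only at frequency $0$, or only at $\pi$, then $\kappa$ is the mean age plus the group delay of the whitening filter, minus $1/2$. Second, for these single-minimum spectra, we allow arbitrary coding over any delayed memoryless feedback link that has positive capacity and no input cost. The mean age is then replaced by one plus the least mean-square error with which the link can track a Gaussian random walk.

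## I. INTRODUCTION

Perfect feedback over Gaussian channels is well understood. Schalkwijk and Kailath [1] gave an optimal linear code for white noise. Cover and Pombra [2] characterized the capacity for colored noise, and Kim [3] found its stationary form. For ARMA noise the capacity is the value of a convex program [4], and it is attained by Schalkwijk–Kailath codes of finite order [5], [6]. Delayed feedback was studied by Yanagi [7] and by Yang and Kavčić [8], and the convex program extends to any fixed delay [9]. For colored noise with noisy or rate-limited feedback, we know only of bounds and multi-letter expressions, such as those in [10].

The method of [8] turns the feedback delay into a factor of an intersymbol interference filter. This suggests a reverse question. How much delay is the filter itself worth, and how much is an irregular or unreliable feedback link worth?

At low power the question has a numerical answer. Normalize the minimum of the noise spectrum to one. Feedback does not affect the first-order term of the capacity [11], so we write
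$$C(P)=\frac P2-\kappa\,\frac{P^2}{2}+o(P^2),\qquad P\to0.\tag{1}$$
The number $1/\kappa$ is Verdú's wideband slope [12]. For nonwhite ARMA noise with a positive spectrum, we prove the following.

1) For noiseless feedback with a fixed delay, $\kappa$ is the minimum of an explicit quadratic form over probability distributions on the frequencies of least noise. The same holds when the age of the feedback is stationary, weakly mixing and has an exponential tail (Theorem 1).

2) Suppose the only frequency of least noise is $0$ or $\pi$, as it is for all first-order ARMA noise. Let $\tau$ be the group delay of the whitening filter at that frequency.

   a) For a stationary ergodic age $A_t$ with an exponential tail, $\kappa=\tau+\mathrm EA_1-\frac12$ (Theorem 1).

   b) For a delayed memoryless feedback link of positive capacity and without input cost, $\kappa=\tau+\Delta+\frac12$. Here $\Delta<\infty$ is the optimal error in tracking a standard Gaussian random walk over the link (Theorem 2).

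Statement 2a) gives the average age of information [13] a meaning in terms of Shannon capacity. Statement 2b) is exact to second order over all codes, including nonlinear processing at both ends. To our knowledge these formulas are new, apart from the cases that follow by expanding a known closed-form capacity for perfect feedback.

Several ingredients are borrowed. The ideal linear code and its interpolation formula for the power come from [1], [14], [3], [6]. Treating feedback errors as a disturbance in such a code appears for white noise in [15]. The relation between age and the error in tracking a random walk is known from remote estimation [16], and Lemma 6 is a standard anytime-coding argument [17]. The main new steps are the converse (Lemmas 1–4) and the use of an arbitrary tracker inside the linear code (Appendix C).

**Notation:** Logarithms are natural, and $x_i^j$ stands for $x_i,\dots,x_j$. Vectors are underlined and matrices are bold. The variable $z$ is the *unit delay*, and a sequence is identified with its series $\sum_t x_tz^t$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of a filter refer to its coefficients, and $\|\cdot\|_\infty$ is its maximum modulus on the unit circle. The standard normal law is $\gamma$.

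## II. CHANNEL AND FEEDBACK LINK MODELS

The channel is $R_t=X_t+N_t$, where $N_t$ is real stationary Gaussian noise. Its spectrum $S_N$ is rational, positive and nonconstant, with $\min S_N=1$. Write $S_N(\omega)=|G(e^{i\omega})|^{-2}$, where $G$ is real rational with no poles or zeros in $|z|\le1$.

As in [8], transmission begins at $t=1$ and the receiver knows the earlier noise. Filtering by $G$ gives the equivalent channel
$$Y_t=U_t+W_t,\qquad U=GX,\qquad t\ge1,\tag{2}$$
with $W_t$ i.i.d. standard normal. All sequences in (2) are set to zero for $t\le0$.

A code of length $n$ carries a uniform message $\mathcal M$ and satisfies $\sum_{t\le n}\mathrm EX_t^2\le nP$. The capacity $C(P)$ is the supremum of the rates achievable with vanishing error probability. We consider two kinds of feedback link. In both, the link randomness $\Lambda$ is independent of $(\mathcal M,W)$ and is not given to the receiver.

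*Definition 1 (Packet link):* Here $\Lambda=(A_t)$ is a stationary ergodic process of positive integers with $A_{t+1}\le A_t+1$, and $\mathrm Ee^{\theta A_1}<\infty$ for some $\theta>0$. The input $X_t$ is a function of $\mathcal M$, $A_1^t$ and $Y_1^{t-A_t}$. We call $A_t$ the *age*. The case $A_t\equiv\nu$ is the model of [8]. □

*Definition 2 (Memoryless link):* The receiver sends a symbol $V_t$, which is any function of $Y_1^t$. The link outputs $F_t=f(V_t,\Lambda_t)$, where $f$ is fixed and the $\Lambda_t$ are i.i.d. The alphabets are standard Borel and there is no input cost. The input $X_t$ is a function of $\mathcal M$ and $F_1^{t-\nu}$, for a fixed $\nu\ge1$.

Let $Z_t$ be i.i.d. standard normal and put $\Sigma_t=Z_1+\dots+Z_{t-1}$. A *tracker* sends $V_t=V_t(Z_1^t)$ over the link and forms estimates $\hat\Sigma_t=\hat\Sigma_t(F_1^{t-\nu})$. The *tracking error* of the link is
$$\Delta=\sup_L\Delta_L,\qquad \Delta_L=\inf_{\text{trackers}}\frac1L\sum_{t=1}^L\mathrm E(\Sigma_t-\hat\Sigma_t)^2.\tag{3}$$
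□

Let $\zeta_j=e^{i\omega_j}$, $1\le j\le r$, be the points of the unit circle where $|G|=1$. Thus $r=1$ means that $S_N$ is minimal only at $0$ or only at $\pi$. Write $G(\zeta_j)=e^{i\varphi_j}$, and let $\tau_j=\zeta_jG'(\zeta_j)/G(\zeta_j)$ be the group delay there. It is real because $|G|$ is maximal at $\zeta_j$. Define the matrix $\mathbf\Gamma(\nu)$ by
$$\Gamma_{jj}(\nu)=\nu-\tfrac12+\tau_j,\qquad 
\Gamma_{jk}(\nu)=\frac{\sin\big((\nu-\frac12)(\omega_j-\omega_k)+\varphi_j-\varphi_k\big)}{2\sin\big((\omega_j-\omega_k)/2\big)}\quad(j\ne k).\tag{4}$$

A probability vector $\underline\mu$ on $\{\zeta_j\}$ is *symmetric* if conjugate points have equal mass. For such a vector the numbers $c_l=\sum_j\mu_j\zeta_j^lG(\zeta_j)$ are real, and summing cosines gives
$$\underline\mu^{\mathrm T}\mathbf\Gamma(\nu)\underline\mu=\underline\mu^{\mathrm T}\mathbf\Gamma(1)\underline\mu+\sum_{l=1}^{\nu-1}c_l^2.\tag{5}$$

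We use a state-space form of (2) that conserves energy. By the Fejér–Riesz theorem there is a stable real rational $\tilde G\not\equiv0$ with $|G|^2+|\tilde G|^2=1$ on the circle. Put $e=\tilde GX$. By the lossless bounded-real lemma [18], the pair $(G,\tilde G)$ has a stable minimal realization $\underline S_t=\mathbf A\underline S_{t-1}+\underline bX_t$, $\underline S_0=\underline0$, in which the linear map $(\underline S_{t-1},X_t)\mapsto(\underline S_t,U_t,e_t)$ is an isometry:
$$\|\underline S_t\|^2+U_t^2+e_t^2=\|\underline S_{t-1}\|^2+X_t^2.\tag{6}$$

Let $\underline\sigma(z)=(\mathbf I-z\mathbf A)^{-1}\underline b$. The isometry sends $(z\underline\sigma(z),1)$ to $(\underline\sigma(z),G(z),\tilde G(z))$, and $\tilde G(\zeta_k)=0$. Hence
$$\underline\sigma(\zeta_k)^*\underline\sigma(z)=\frac{1-G(z)\overline{G(\zeta_k)}}{1-z\bar\zeta_k},\qquad \|\underline\sigma(\zeta_k)\|^2=\tau_k.\tag{7}$$
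The second formula is the classical identity between stored energy and group delay.

## III. INFORMATION RATE AND EFFICIENT CODES

Fix a code of length $n$, and let the channel run with zero input after time $n$. Write $\langle a_t\rangle=\frac1n\sum_t\mathrm Ea_t$, where the sum is over all times.

Let $\mathcal G_t$ be generated by $Y_1^t$ and all of $\Lambda$. For $t\le n$, a hat on $X_t,U_t,e_t$ or $\underline S_t$ denotes the conditional mean given $\mathcal G_{t-1}$, and $v_t=\mathrm{Var}(U_t|\mathcal G_{t-1})$. For $t>n$ put $\hat U_t=U_t$ and $\hat X_t=v_t=0$. For all $t\ge1$, let $d_t$ be the expected divergence from $\gamma$ of the law of $Y_t$ given $\mathcal G_{t-1}$. Finally, put
$$\psi(v)=v-\log(1+v),\qquad \mathcal L=\langle X_t^2\rangle-\tfrac2nI(\mathcal M;Y_1^n).$$

*Lemma 1:* For every code and either kind of link,
$$\mathcal L\ge2\langle d_t\rangle,\qquad \mathcal L\ge\langle e_t^2+\hat U_t^2+\psi(v_t)\rangle,\tag{8}$$
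$$\mathcal L\ge\langle\hat X_t^2\rangle+\psi(\langle v_t\rangle)+\frac{\|\langle\underline S_t(U_t-\hat U_t)\rangle\|^2}{1+\langle v_t\rangle}.\tag{9}$$
□

*Proof:* Unmarked sums run over $1\le t\le n$. Given $\Lambda$, the variable $U_t$ is a function of $(\mathcal M,Y_1^{t-1})$. Therefore
$$I(\mathcal M;Y_1^n)\le I(\mathcal M;Y_1^n|\Lambda)=\sum\big(\tfrac12\mathrm EU_t^2-d_t\big).$$
Summing (6) gives
$$n\mathcal L\ge\mathrm E\|\underline S_n\|^2+\sum(\mathrm Ee_t^2+2d_t).\tag{10}$$

Given $\mathcal G_{t-1}$, the output $Y_t$ has mean $\hat U_t$ and variance $1+v_t$. Among laws with these moments the Gaussian one is closest to $\gamma$, so $2d_t\ge\mathrm E[\hat U_t^2+\psi(v_t)]$ for $t\le n$. Also $\|\underline S_n\|^2=\sum_{t>n}(U_t^2+e_t^2)$, and $2d_t\le\mathrm EU_t^2$ for every $t$ by convexity. This proves (8).

Let $\underline m_t=\mathrm E[\underline S_t|\mathcal G_t]$. The isometry (6) also applies to conditional means:
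$$\|\hat{\underline S}_t\|^2+\hat U_t^2+\hat e_t^2=\|\underline m_{t-1}\|^2+\hat X_t^2.$$
Since $\mathrm E\|\underline m_t\|^2=\mathrm E\|\hat{\underline S}_t\|^2+\mathrm E\|\underline m_t-\hat{\underline S}_t\|^2$, summation gives
$$\mathrm E\|\underline m_n\|^2+\sum\mathrm E[\hat U_t^2+\hat e_t^2]=\sum\mathrm E\big[\hat X_t^2+\|\underline m_t-\hat{\underline S}_t\|^2\big].$$
By (10) and Jensen's inequality, $n\mathcal L$ is at least this quantity plus $n\psi(\langle v_t\rangle)$. Finally,
$$\mathrm E[(\underline m_t-\hat{\underline S}_t)(Y_t-\hat U_t)]=\mathrm E[\underline S_t(U_t-\hat U_t)],\qquad \mathrm E(Y_t-\hat U_t)^2=1+\mathrm Ev_t.$$
The Cauchy–Schwarz inequality now gives (9). ∎

*Definition 3:* A sequence of codes with power limits $P\to0$ is *efficient* if $\frac2nI(\mathcal M;Y_1^n)\ge P-O(P^2)$. □

For such a sequence, $0\le\mathcal L=O(P^2)$ and $\langle X_t^2\rangle=P-O(P^2)$.

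*Lemma 2:* There is an $\eta>0$, depending only on $G$, with the following property. Every efficient sequence has a subsequence and a symmetric $\underline\mu$ such that, for rational filters $\Phi,\Phi_1,\Phi_2$ without poles on the circle,
$$\langle|(\Phi X)_t|^2\rangle=O(P^{1+\eta})\quad\text{if }\Phi(\zeta_j)=0\text{ for all }j,\tag{11}$$
$$\langle(\Phi_1X)_t\overline{(\Phi_2X)_t}\rangle=P\sum_j\mu_j\Phi_1(\zeta_j)\overline{\Phi_2(\zeta_j)}+o(P).\tag{12}$$
Along this subsequence,
$$\mathcal L\ge\langle\hat X_t^2\rangle+P^2\underline\mu^{\mathrm T}\mathbf\Gamma(1)\underline\mu-o(P^2).\tag{13}$$
□

*Proof:* The symmetric measure $d\mu_P=\mathrm E|X(e^{i\omega})|^2d\omega/(2\pi nP)$ has mass $1-O(P)$. By (8), $\int|\tilde G|^2d\mu_P=O(P)$. So a subsequence converges weakly to a symmetric probability measure on $\{\zeta_j\}$, and Parseval's identity gives (12).

Let $1/\eta$ be the largest multiplicity of a zero of $\tilde G$ on the circle. A filter as in (11) satisfies $|\Phi|\le\text{const}\cdot|\tilde G|^\eta$ there, so (11) follows from Jensen's inequality.

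By (8), $\langle\hat U_t^2\rangle=O(P^2)$ and $\langle v_t\rangle=\langle X_t^2-e_t^2-\hat U_t^2\rangle=P-O(P^2)$. Thus $\psi(\langle v_t\rangle)=P^2/2+o(P^2)$, and (12) gives
$$\langle\underline S_t(U_t-\hat U_t)\rangle=P\sum_j\mu_j\overline{G(\zeta_j)}\,\underline\sigma(\zeta_j)+o(P).$$
By (7), the last sum has squared norm $\underline\mu^{\mathrm T}\mathbf\Gamma(1)\underline\mu-\frac12$. Indeed, the diagonal terms are $\mu_j^2\tau_j$, and for $j\ne k$
$$\mathrm{Re}\,\frac{e^{-i(\varphi_j-\varphi_k)}-1}{1-e^{i(\omega_j-\omega_k)}}=\Gamma_{jk}(1)-\tfrac12.$$
Substituting in (9) proves (13). ∎

With instantaneous perfect feedback, the transmitter can make $\hat X_t=0$. The next two lemmas measure how far it must fall short over other links. Both refer to the subsequence of Lemma 2.

*Lemma 3:* For a packet link, assume that $r=1$ or that $(A_t)$ is weakly mixing. Then
$$\liminf\langle\hat X_t^2\rangle/P^2\ge\sum_{l\ge1}\Pr(A_1>l)\,c_l^2.$$
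(proof in Appendix A) □

*Lemma 4:* For a memoryless link and $r=1$, $\ \liminf\langle\hat X_t^2\rangle/P^2\ge\Delta$. (proof in Appendix B) □

## IV. LOW-POWER CAPACITY COMPUTATION

### A. A Linear Source with Inexact Corrections

Fix a symmetric $\underline\mu$. In this construction we discard the indices with $\mu_j=0$, and $r$ counts those that remain. For a small target rate $\rho>0$, put $x_j=\zeta_je^{-\rho\mu_j}$ and define
$$B(z)=\sum_k\frac{\beta_kz}{1-\bar x_kz},\qquad\text{where}\quad 1+G(x_j)B(x_j)=0\ \text{ for all }j.\tag{14}$$
These conditions determine the $\beta_k$. By symmetry, $B$ has real Taylor coefficients. Let $K=B/(1+GB)=\sum_{l\ge1}K_lz^l$.

The message is a real polynomial $m=m_1z+\dots+m_rz^r$. The ideal input is $m+K(Y-Gm)$, which the transmitter may be unable to compute. It sends instead
$$X=m+K(Y-Gm)+\varepsilon,\tag{15}$$
where $\varepsilon_t$ is its error at time $t$. Solving (2) and (15) gives
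$$X-m=BW+(1+GB)\varepsilon,\qquad Y-Gm=(1+GB)(W+G\varepsilon).\tag{16}$$
The filter $\Phi_j=(1+GB)/(1-z/x_j)$ is stable, and a telescoping sum gives the decoding relation
$$\sum_{t\le n}Y_tx_j^t=G(x_j)m(x_j)+x_j^n\Big[\big(\Phi_j(W+G\varepsilon)\big)_n+O(\|m\|_2)\Big].\tag{17}$$

*Lemma 5:* Suppose each $\varepsilon_t$ has finite variance and is independent of $(W_s)_{s\ge t}$. Then, uniformly in $n$,
$$\frac1n\sum_{t\le n}\mathrm E(X_t-m_t)^2\le2\rho+4\rho^2\underline\mu^{\mathrm T}\mathbf\Gamma(1)\underline\mu+O(\rho^3)+\frac{1+O(\rho)}n\sum_{t\le n}\mathrm E\varepsilon_t^2.\tag{18}$$
Moreover, $K_l=-2\rho c_l+O(\rho^2)$ for each fixed $l$. For each $\theta>0$ and all sufficiently small $\rho$, $\ \sup_l|K_l|e^{-\theta l}=O(\rho)$. □

*Proof:* Put $w_j=1/(x_jG(x_j))$ and $\Pi_{jk}=1/(1-x_j\bar x_k)$. Then $\underline\beta=-\mathbf\Pi^{-1}\underline w$ and $\|B\|_2^2=\underline w^*\mathbf\Pi^{-1}\underline w$. Write $\mathbf\Pi=\mathbf D^{-1}+\mathbf O$, where $\mathbf D=\mathrm{diag}(1-|x_j|^2)=O(\rho)$ and the off-diagonal part $\mathbf O$ is bounded. Then
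$$\mathbf\Pi^{-1}=\mathbf D-\mathbf{DOD}+O(\rho^3).$$
The $j$th diagonal term contributes
$$\frac{e^{2\rho\mu_j}-1}{|G(x_j)|^2}=2\rho\mu_j+4\rho^2\mu_j^2\big(\tfrac12+\tau_j\big)+O(\rho^3).$$
Up to $O(\rho^3)$, the real part of the $(j,k)$ term is
$$-4\rho^2\mu_j\mu_k\,\mathrm{Re}\,\frac{e^{i(\omega_j-\omega_k+\varphi_j-\varphi_k)}}{1-e^{i(\omega_j-\omega_k)}}=4\rho^2\mu_j\mu_k\Gamma_{jk}(1).$$
Hence $\|B\|_2^2=2\rho+4\rho^2\underline\mu^{\mathrm T}\mathbf\Gamma(1)\underline\mu+O(\rho^3)$.

We also have $\beta_j=-(1-|x_j|^2)w_j+O(\rho^2)$. For $|z|=1$, let $\zeta_j$ be the nearest retained point. Using $G(z)=G(x_j)+O(|1-\bar x_jz|)$, we get
$$1+G(z)B(z)=\frac{x_j-z}{x_j(1-\bar x_jz)}+O(\rho).$$
Thus $\|1+GB\|_\infty\le1+O(\rho)$.

Now set $W_t=\varepsilon_t=0$ for $t>n$ in (16), and sum the squares of $X_t-m_t$ over all $t$. The cross term is a sum of products of $\mathrm E[W_s\varepsilon_t]$ with the inner product of $z^sB$ and $z^t(1+GB)$. For $t\le s$ the expectation is zero. For $t>s$ the inner product is zero, because $B/z$ is a combination of the Cauchy kernels at the $x_k$, and $z^{t-s-1}(1+GB)$ vanishes at those points. This proves (18).

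On the disc $|z|\le e^{-\theta}$ we have $B=O(\rho)$ and $K=B+O(\rho^2)$. Cauchy's estimates and the formula for $\beta_j$ give the statements about $K_l$. ∎

### B. Capacity with a Packet Link

*Theorem 1 (Fixed or random delay):* Consider the channel of Section II with a packet link. If $r>1$, assume that $(A_t)$ is weakly mixing, which includes the case of a fixed delay. Then (1) holds with
$$\kappa=\min_{\underline\mu\ \text{symmetric}}\ \underline\mu^{\mathrm T}\,\mathrm E[\mathbf\Gamma(A_1)]\,\underline\mu.\tag{19}$$
In particular, $\kappa=\tau_1+\mathrm EA_1-\frac12$ when $r=1$. □

*Proof:* By (5), the form in (19) equals $\underline\mu^{\mathrm T}\mathbf\Gamma(1)\underline\mu+\sum_l\Pr(A_1>l)c_l^2$.

For the converse, let $P\to0$ along a sequence that attains $\liminf(P-2C(P))/P^2$. We may assume that this limit is finite. By Fano's inequality there are codes with $\frac1nI(\mathcal M;Y_1^n)\ge C(P)-P^3$. They form an efficient sequence with $\mathcal L\le P-2C(P)+2P^3$. Lemmas 2 and 3 show that the limit is at least $\kappa$.

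For achievability, use (15) with a minimizing $\underline\mu$. The ideal input equals $m+K(W+G(X-m))$. At time $t$ the transmitter knows every term of this expression except the $W_{t-l}$ with $0<l<A_t$, and it replaces these by zero. Then $\varepsilon_t=-\sum_{0<l<A_t}K_lW_{t-l}$. Lemma 5, the exponential tail and dominated convergence give
$$\mathrm E\varepsilon_t^2\le\sum_lK_l^2\Pr(A_1>l)=4\rho^2\sum_l\Pr(A_1>l)c_l^2+o(\rho^2).$$
Take $\|m\|_2\le1$ and let $n\to\infty$ with $\rho$ fixed. By (18), the limiting power is at most $2\rho+4\kappa\rho^2+o(\rho^2)$.

The bracket in (17) is bounded in mean square as $n\to\infty$. The map $m\mapsto(m(x_j))_j$ is a linear bijection onto the conjugate-symmetric vectors. Choose the messages so that the real coordinates of $m(x_j)$ lie on a grid of spacing $n|x_j|^n$. This gives at least $\text{const}\cdot n^{-r}e^{n\rho}$ messages, and the error probability tends to zero by Chebyshev's inequality. So the rate $\rho$ is achievable. Solving for $\rho$ in terms of $P$ gives (1). ∎

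For example, suppose the noise is least only at $\pm\omega$, with $0<\omega<\pi$, phase $\varphi$ at $\omega$ and group delay $\tau$. A fixed delay $\nu$ then gives
$$\kappa=\frac12\Big(\nu-\frac12+\tau\Big)+\frac{\sin((2\nu-1)\omega+2\varphi)}{4\sin\omega}.$$
The step from $\nu$ to $\nu+1$ adds $\cos^2(\nu\omega+\varphi)$ to $\kappa$, so successive steps of delay need not cost the same.

### C. Capacity with a Memoryless Link

*Lemma 6:* A memoryless link has $\Delta<\infty$ if and only if its capacity is positive. □

*Proof:* A link of zero capacity has $\Delta_L=(L-1)/2$.

Otherwise, restrict the link to two inputs and quantize its output, to obtain a binary channel with Bhattacharyya parameter $\beta<1$. Choose an integer $T$ such that $\vartheta=2((1+\beta)/2)^T<1$. Every $T$ steps, move a staircase by $\pm a$ toward the walk. If $Z'$ is the increment of the walk over these steps, the gap $g$ obeys
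$$|g_{\rm new}|\le\max(|g|+|Z'|-a,\ a).$$
Choosing $a$ with $\mathrm Ee^{|Z'|-a}\le\frac12$ keeps $\mathrm Ee^{|g|}$ bounded.

Send the signs with a random tree code that has $T$ symbols per branch, and decode by maximum likelihood. By the union and Bhattacharyya bounds, the earliest wrong sign is the $j$th from the end with probability at most $\vartheta^j$. In that case the decoded staircase is wrong by at most $2aj$. So the mean-square error, averaged over codes, is bounded uniformly in time. For each $L$, choose a code that is no worse than the average. ∎

*Theorem 2 (Noisy or rate-limited feedback):* Consider the channel of Section II with $r=1$ and a memoryless link. If the link has positive capacity, then (1) holds with
$$\kappa=\tau_1+\Delta+\tfrac12.\tag{20}$$
If the link has zero capacity, then $(P-2C(P))/P^2\to\infty$. □

*Proof:* The converse, including the case $\Delta=\infty$, is that of Theorem 1 with Lemma 4 in place of Lemma 3. If the link has positive capacity, then $\Delta<\infty$ by Lemma 6. Appendix C achieves the rate $\rho-o(\rho^2)$ with power at most $2\rho+4\kappa\rho^2+o(\rho^2)$. ∎

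A link that erases real numbers independently with probability $q<1$ has $\Delta=\nu-1+q/(1-q)$, attained by sending the current position of the walk. This agrees with Theorem 1. A link of capacity $c$ has $\Delta\ge\nu-1+1/(e^{2c}-1)$, by the sequential rate-distortion bound [19]. Hence a finite link capacity costs at least as much as $1/(e^{2c}-1)$ further steps of delay.

The last statement of Theorem 2 covers the channel without feedback. For instance, at a nondegenerate minimum, water-filling gives $P-2C(P)\asymp P^{5/3}$. It follows that, when $r=1$, every memoryless link of positive capacity delivers a fraction of the perfect-feedback gain that tends to one as $P\to0$.

## V. CONCLUSION

For nonwhite ARMA noise with a positive spectrum that is least only at $0$ or only at $\pi$, the second-order term of the capacity is governed by a single sum. The forward filter contributes its group delay. A packet link contributes its mean age, and a memoryless link contributes one plus its tracking error. For the remaining nonwhite positive ARMA spectra, we obtained the second-order term for fixed delays and for weakly mixing packet links.

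We have not treated memoryless links when $r>1$, or links with an input cost. The remainder in (1) is not uniform in the noise spectrum: for white noise, $\kappa=1/2$ with every link.

## APPENDIX

In parts B and C we have $r=1$. Changing the signs of inputs and outputs, alternately in time if $\zeta_1=-1$, we assume there that $\zeta_1=1$ and $G(1)=1$. This leaves $\tau_1$ and the link unchanged.

### A. Proof of Lemma 3

Fix $l\ge1$ and put $f_t=1\{A_t>l\}-\Pr(A_1>l)$. We first show that
$$\langle X_tU_{t-l}f_t\rangle=o(P).\tag{21}$$

Let $\ell_j$ be the Lagrange polynomials for the nodes $\zeta_j$, and let $U^{(j)}=\ell_jU$. Write $\approx$ when the difference of the two sides has $\langle|\cdot|^2\rangle=o(P)$. By (11), for fixed $s$,
$$X_t\approx\sum_j\overline{G(\zeta_j)}U_t^{(j)},\qquad U_{t-l}\approx\sum_k\zeta_k^lU^{(k)}_t,\qquad U^{(j)}_{t+s}\approx\zeta_j^{-s}U_t^{(j)}.$$
It therefore suffices to prove that $\langle U_t^{(j)}\overline{U_t^{(k)}}f_t\rangle=o(P)$.

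Fix $J$, shift $t$ by $s$, and average over $0\le s<J$. At a cost of $o(P)$, this replaces $f_t$ by
$$\bar f_t=\frac1J\sum_{s<J}(\bar\zeta_j\zeta_k)^sf_{t+s}.$$
By the mean ergodic theorem, $\delta_J=(\mathrm E|\bar f_t|^2)^{1/2}\to0$ as $J\to\infty$. Here ergodicity is used for $j=k$ and weak mixing for $j\ne k$.

The variable $\bar f_t$ is $\mathcal G_0$-measurable and bounded by one, and $\psi(v)\ge\min(v,v^2)/6$. By (8), for any shift $s$,
$$\langle U_t^2|\bar f_{t+s}|\rangle\le\langle\hat U_t^2+v_t1\{v_t>1\}\rangle+\delta_J\langle v_t^21\{v_t\le1\}\rangle^{1/2}=O(P^2)+\delta_JO(P),$$
with constants independent of $J$. Since $|U^{(j)}_tU^{(k)}_t|\le\text{const}\cdot\sum_{0\le s<r}U_{t-s}^2$, letting $P\to0$ and then $J\to\infty$ proves (21).

Now fix $L$ and put $a=\sum_{l\le L}\Pr(A_1>l)c_l^2$. Define
$$\xi_t=\sum_{l=1}^Lc_l1\{A_t>l\}Y_{t-l}\quad(t\le n),\qquad \xi_t=0\quad(t>n).$$
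This variable is $\mathcal G_{t-1}$-measurable, and $\langle\xi_t^2\rangle\le a+o(1)$.

Given $\Lambda$, the noise $W_{t-l}$ is independent of $X_t$ when $l<A_t$. So $Y$ may be replaced by $U$ in $\langle X_t\xi_t\rangle$. By (12) and (21), $\langle\hat X_t\xi_t\rangle=\langle X_t\xi_t\rangle=aP+o(P)$. Hence
$$\langle\hat X_t^2\rangle\ge2P\langle\hat X_t\xi_t\rangle-P^2\langle\xi_t^2\rangle\ge aP^2-o(P^2).$$
Let $L\to\infty$. ∎

### B. Proof of Lemma 4

*Step 1: Almost all the energy is in small inputs.* We show that
$$\langle X_t^2\min(|X_t|,1)\rangle=o(P).\tag{22}$$
Put $\ell=\lceil P^{-\eta/4}\rceil$ and $h=2\sqrt{\log(1/P)}$. For $1\le t\le n$, let $\bar Y_t=\ell^{-1/2}\sum_{s=1}^\ell Y_{t+s}$, and define $\bar W_t$ in the same way. Then
$$X_t=\ell^{-1/2}(\bar Y_t-\bar W_t)-D_t,\qquad D_t=\frac1\ell\sum_{s=1}^\ell(U_{t+s}-X_t).$$
Averages in this step are restricted to $1\le t\le n$. Applying (11) to $G-1$ and $1-z$, and using the triangle inequality, gives $\langle D_t^2\rangle=O(\ell^2P^{1+\eta})=o(P)$.

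By the chain rule, convexity and data processing, the law of $\bar Y_t$ has divergence at most $\sum_{s=1}^\ell d_{t+s}$ from $\gamma$. For $\phi(y)=\frac14(|y|-h)_+^2$ we have
$$\int(e^\phi-1)\,d\gamma=O(e^{-h^2/2})=O(P^2).$$
The Donsker–Varadhan inequality and (8) give $\langle\phi(\bar Y_t)\rangle=O(\ell P^2)$. Also $\langle\phi(\bar W_t)\rangle=O(P^2)$.

With $\delta=2h/\sqrt\ell\to0$, it follows that $\langle(|X_t|-\delta)_+^2\rangle=o(P)$. Since $x^2\min(|x|,1)\le2\delta x^2+4(|x|-\delta)_+^2$, this proves (22).

*Step 2: A test variable.* Fix $L$ with $\Delta_L>0$. If there is no such $L$, there is nothing to prove. Consider the window of $L$ times that follows a time $t_0\in\{1,\dots,n\}$, and relabel $t_0$ as $0$. After the end of the code, the link is fed a constant.

Let $\mathcal H$ be generated by the outputs and the link randomness up to time $0$. Let $\mathcal H^+$ be generated by $\mathcal H$ and $\mathcal M$. We compare the true law $\mathbb P$ with two laws that differ from it only in how the outputs in the window are produced. Under $\mathbb Q$ they are pure standard normal noise, and under $\mathbb P^0$ they are $X_0$ plus such noise. Thus
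$$D(\mathbb P\|\mathbb Q)=\frac12\sum_{s=1}^L\mathrm EU_s^2,\qquad D(\mathbb P\|\mathbb P^0)=\frac12\sum_{s=1}^L\mathrm E(U_s-X_0)^2.\tag{23}$$
Averaged over $t_0$, the first is $O(P)$, and the second is $o(P)$ by (11).

Let $\Sigma_t=Y_1+\dots+Y_{t-1}$ within the window. Fix $0<\epsilon<\sqrt{\Delta_L}/2$. Clip $\Sigma_t$ at a constant level to obtain $\Sigma_t'$ with $\mathrm E_{\mathbb Q}(\Sigma_t-\Sigma_t')^2\le\epsilon^2$ for $t\le L$. Put
$$\xi_t'=\Sigma'_t-\mathrm E_{\mathbb Q}[\Sigma'_t|\mathcal H,F_1^{t-\nu}],\qquad a^2=\frac1L\sum_{t=1}^L\mathrm E_{\mathbb Q}[\xi_t'^2|\mathcal H],\qquad \xi_t=\xi'_t/a.$$

Given $\mathcal H$, the receiver's maps and the conditional means above form a tracker in the sense of Definition 2. So $a\ge\sqrt{\Delta_L}-\epsilon$, and $\xi_t$ is bounded by a constant that depends only on the link, $L$ and $\epsilon$. Moreover,
$$\frac1L\sum_t\mathrm E_{\mathbb Q}[\xi_t^2|\mathcal H]=1,\qquad \frac1L\sum_t\mathrm E_{\mathbb Q}[\xi_t\Sigma_t|\mathcal H]\ge a-\epsilon\ge\lambda,\tag{24}$$
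where $\lambda=\sqrt{\Delta_L}-2\epsilon$.

Under $\mathbb Q$ and given $\mathcal H$, the message is independent of the outputs and link symbols in the window. Hence
$$\mathrm E_{\mathbb Q}[\xi_t|\mathcal H^+,F_1^{t-\nu}]=0.\tag{25}$$

*Step 3: Correlation with the input.* All error terms in this step are averaged over $t_0$. The difference $X_t-X_0$ is measurable with respect to the conditioning in (25). By Pinsker's inequality and the chain rule, the $\mathbb P$-conditional mean of $\xi_t$ given the same variables has mean square $O(D(\mathbb P\|\mathbb Q))$. By (11), (23) and Cauchy–Schwarz,
$$\mathrm E[(X_t-X_0)\xi_t]=o(P).$$
In the same way, Pinsker's inequality given $\mathcal H^+$ and the second part of (23) give
$$\mathrm E[X_0\xi_t]=\mathrm E_{\mathbb P^0}[X_0\xi_t]+o(P)=\mathrm E[X_0g_t(X_0)]+o(P),$$
where
$$g_t(x)=\mathrm E_{\mathbb Q}\big[\xi_te^{x\Sigma_t-(t-1)x^2/2}\,\big|\,\mathcal H\big].$$

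The function $g_t$ and its first two derivatives are uniformly bounded. Also $g_t(0)=0$ and $g_t'(0)=\mathrm E_{\mathbb Q}[\xi_t\Sigma_t|\mathcal H]$. So $xg_t(x)=x^2g_t'(0)+O(x^2\min(|x|,1))$. By (22) and (24),
$$\frac1L\sum_t\mathrm E[X_t\xi_t]\ge\lambda P-o(P).$$
By (24) and Pinsker's inequality, $\frac1L\sum_t\mathrm E\xi_t^2=1+o(1)$.

The variable $\xi_t$ is $\mathcal G_{t-1}$-measurable, so $\mathrm E[\hat X_t\xi_t]=\mathrm E[X_t\xi_t]$. Average the inequality
$$\hat X_t^2\ge2\lambda P\hat X_t\xi_t-\lambda^2P^2\xi_t^2$$
over $t$ and $t_0$. This gives $\langle\hat X_t^2\rangle\ge\lambda^2P^2-o(P^2)$. Let $\epsilon\to0$ and take the supremum over $L$. ∎

### C. Proof of Achievability in Theorem 2

A tracker carries a guarantee only when its input is exactly white and independent of the link. We therefore run it in short frames, separated by highly reliable updates.

*Step 1: The quantity to be tracked.* Put $\alpha=e^\rho$. In (14) we now have
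$$B=\frac{-kz}{1-z/\alpha},\qquad k=\frac{\alpha-1/\alpha}{G(1/\alpha)}=2\rho+O(\rho^2).$$
With $\Psi(z)=(G(1/\alpha)-G(z))/(1-\alpha z)$, we get
$$1+GB=\frac{(1-\alpha z)(1+kz\Psi)}{1-z/\alpha}.$$
Here $\|\Psi\|_1=O(1)$, $\|1+GB\|_1=O(1)$ and $\|\Phi_1\|_1=O(1/\rho)$. It follows that $KY=-kT$, where
$$T_1=0,\qquad T_{t+1}=\alpha T_t+\tilde Y_t,\qquad \tilde Y=Y/(1+kz\Psi).$$
The receiver knows $T_t$. The transmitter uses an estimate $\hat T_t$ in its place, so that $\varepsilon_t=k(T_t-\hat T_t)$. It also clips its inputs to $[-1,1]$. We take $|m_1|\le\rho$.

*Step 2: Frames.* Put $h=\lceil\log(1/\rho)\rceil$ and $L=h^{18}$. Choose a tracker of horizon $L$ whose average error is at most $\Delta+1/h$ and whose estimates lie in $[-L,L]$. Clipping the estimates to this interval has an exponentially small cost.

There is an integer $L'\in(L-L/h,L]$ at which the tracker's mean-square error is at most $h(\Delta+1)$. A frame has length $L'+h^2$. Hold the estimate fixed after time $L'$. For white input, the expected total squared error over a frame is then at most
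$$L(\Delta+1/h)+O(h^4).\tag{26}$$

Number the times in a frame from $1$. At its start, both ends hold a number $\bar T$, which is zero in the first frame. The receiver also knows the backlog $b=T_1-\bar T$. For $t\le L'$ it feeds the tracker with
$$Z_t=Y_t+bh^{-11}1\{t\le h^{11}\}.$$
The same formula defines $Z_t$ for the rest of the frame. The transmitter uses
$$\hat T_t=\alpha^{t-1}\bar T+\hat\Sigma_{\min(t,L')}.$$

In the $h^2-\nu$ slots after $L'$, the receiver sends the integer $q\in[-h^{20},h^{20}]$ nearest to $T_{L'}-\alpha^{L'-1}\bar T$. It repeats each of the $O(\log h)$ bits of $q$ over a binary subchannel of the link, so the error probability is $\exp(-\Omega(h^2/\log h))$. The next frame starts from
$$\bar T_{\rm new}=\alpha^{h^2+1}(\alpha^{L'-1}\bar T+q).$$
A block consists of whole frames and has length $n\sim\rho^{-3}$.

*Step 3: Failures are rare.* Count time from the start of the block. Let $t^*$ be the first $t$ at which $|W_{t-1}|>h$, or $|(BW)_t|>h\sqrt\rho$, or the transmitter uses a wrongly decoded $q$. By a union bound, $\Pr(t^*\le n+1)$ is smaller than every power of $\rho$. The event $\{t<t^*\}$ is determined by $(\mathcal M,\Lambda,W_1^{t-1})$.

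For small $\rho$ and $t<t^*$, we claim that $|Y_s|\le2h$ for all $s<t$. Suppose this holds at $t$. Then $\tilde Y_s=Y_s+O(\rho h)$ for $s<t$. Every $q$ sent so far has rounding error at most $1/2$, every backlog satisfies $|b|\le3h^3$, and $|T_s-\hat T_s|\le h^{20}$ for $s\le t$. By (16),
$$|X_s|\le2h\sqrt\rho,\qquad U_s=O(h\sqrt\rho)\qquad(s\le t).$$
So clipping is inactive, and $|Y_t|\le2h$ if $t+1<t^*$. This proves the claim by induction.

Returning to frame numbering, with $\Sigma_t=Z_1+\dots+Z_{t-1}$, we obtain before $t^*$
$$\frac{\varepsilon_t}k=\Sigma_t-\hat\Sigma_{\min(t,L')}+b\Big(1-\frac{t-1}{h^{11}}\Big)_++o(1),\tag{27}$$
where the $o(1)$ is uniform. Over a frame, the squares of the backlog term sum to $O(h^{17})=o(L)$.

*Step 4: The tracker's input is almost white.* Within a frame, put $\delta_t=Z_t-W_t$ before $t^*$, and $\delta_t=0$ from $t^*$ on. This sequence is predictable given $(\mathcal M,\Lambda)$, and
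$$\sum_t\delta_t^2\le18h^{-5}+O(\rho h^{20})\le h^{-4}.$$
Consider the probability measure with density $\exp(-\sum\delta_tW_t-\frac12\sum\delta_t^2)$ relative to the true law. Under it, the variables $W_t+\delta_t$ are i.i.d. standard normal and independent of $\Lambda$. So (26) applies to the tracker driven by these variables, and this tracker coincides with the actual one before $t^*$.

By the exponential martingale inequality, the density is at least $e^{-2/h}$ outside an event of true probability at most $e^{-h^2/2}$. The tracker's total squared error in the frame before $t^*$ never exceeds $h^{60}$. Its true expectation is therefore at most
$$e^{2/h}\big(L(\Delta+1/h)+O(h^4)\big)+h^{60}e^{-h^2/2}=L(\Delta+o(1)).$$
Together with (27), this gives
$$\frac1n\sum_{t\le n}\mathrm E\big[\varepsilon_t^21\{t<t^*\}\big]\le4\rho^2(\Delta+o(1)).$$

Apply Lemma 5 to the errors $\varepsilon_t1\{t<t^*\}$. The resulting input agrees with the actual input before $t^*$. From $t^*$ on, the actual input has expected energy at most $n\Pr(t^*\le n)$. The average power is thus at most
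$$2\rho+4\rho^2\big(\tau_1+\tfrac12+\Delta\big)+o(\rho^2).$$

*Step 5: The rate.* If $t^*>n+1$, the bracket in (17) is $O(h/\rho)$. Let $m_1$ be uniform on a grid in $[-\rho,\rho]$ of spacing $\rho^{-2}e^{-n\rho}$. It is then decoded correctly whenever $t^*>n+1$. By Fano's inequality, a block conveys at least $n\rho-O(h)$ nats.

The state $\underline S_n$ is bounded and the realization is minimal. So $O(1)$ further inputs of bounded size return the state to zero. Successive blocks are then independent uses of one discrete memoryless channel with an input cost. Shannon's coding theorem for that channel gives the rate $\rho-O(h\rho^3)$ at the stated power. ∎
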